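\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]

\title{A Short Proof of the Central Limit Theorem for GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Generative Adversarial Network (GAN) selects its generator by minimizing an
empirical criterion that has first been maximized over a family of
discriminators. Biau, Cadre, Sangnier, and Tanielian proved that the selected
parameter is asymptotically normal. In this paper, we give a short and
self-contained proof of their theorem, with the same assumptions and the same
limit. It rests on one deterministic lemma, which is proved by completing a
square and is applied to each of the two players in turn. The argument uses no
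implicit function theorem, no envelope theorem, no first-order condition for
the empirical problem, and no concentration inequality.
\end{abstract}

\section{Introduction}
Generative Adversarial Networks \citep{Go14} learn to simulate from an unknown
distribution by setting two models against each other. A generator turns noise
into artificial observations, and a discriminator tries to tell these from the
data. For a statistician, the outcome of this contest is an estimator, and one
wants to know how it fluctuates when the sample is large.

The mathematical setting is that of \citet{BCST20}. The data $X_1,\ldots,X_n$
have an unknown density $p^\star$ with respect to a finite measure $\mu$ on a
Borel set $E\subset\mathbb R^d$, the noise variables $Z_1,\ldots,Z_n$ take
values in $\mathbb R^{d'}$, and the pairs $(X_i,Z_i)$ are i.i.d. The generators
$G_\theta:\mathbb R^{d'}\to E$ and the discriminators $D_\alpha:E\to[0,1]$ are
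indexed by compact sets $\Theta\subset\mathbb R^p$ and
$\Lambda\subset\mathbb R^q$. We write $p_\theta$ for the density of
$G_\theta(Z_1)$; none of these densities has to equal $p^\star$. Put
$$\ell_i(\theta,\alpha)=\ln D_\alpha(X_i)+\ln\big(1-D_\alpha\circ G_\theta(Z_i)\big),
\qquad \hat L=\frac1n\sum_{i=1}^n\ell_i,\qquad L=\mathbb E\ell_1,$$
and
$$\hat V(\theta)=\sup_{\alpha\in\Lambda}\hat L(\theta,\alpha),\qquad
V(\theta)=\sup_{\alpha\in\Lambda}L(\theta,\alpha).$$
The GAN estimator $\hat\theta$ is any measurable minimizer of $\hat V$ (the
factor $1/n$ has no effect on it), and its target $\bar\theta$ is the minimizer
of $V$. The main theorem of \citet[Theorem 4.3]{BCST20} says that, under
smoothness and nondegeneracy conditions, $\sqrt n(\hat\theta-\bar\theta)$ has an
explicit Gaussian limit.

The difficulty is that $\hat V$ is a supremum of averages, and not an average.
The original proof deals with this by differentiating $\hat V$ twice. It treats
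the best empirical discriminator as a random implicit function of $\theta$,
computes the Jacobian of this function, invokes the envelope theorem, and
combines three Taylor expansions. It is supported by a consistency theorem and
three lemmas, one of which relies on the inequalities of McDiarmid and Dudley.
Later work has mainly widened the scope of the result. \citet{SCZ22} cover
$f$-divergences and unequal sample sizes, assuming three derivatives and a
family that contains the ideal discriminator. \citet{KMP23} allow the
discriminator family to grow with $n$. \citet{MS25} treat general minimax
problems with finitely many inner maximizers, through a reduction to a
constrained program and the sensitivity theory of such programs. One may also
think of viewing the two estimated parameters as a root of $\nabla\hat L$ and
quoting the theory of estimating equations. However, a minimax solution need not
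be a critical point (take $\theta\alpha$ on $[-1,1]^2$ and the solution
$(0,1/2)$). To justify this route, one is led back to the uniqueness of the best
empirical discriminator and to an envelope theorem.

In the present article, we only compare values of the criterion. If a function
is nearly quadratic, then its minimizer and its minimum are nearly those of the
quadratic. The statement about the \emph{minimum}, applied to the discriminator,
shows that $\hat V$ is nearly quadratic. The statement about the
\emph{minimizer}, applied to the generator, then gives the theorem. Completing
the square in this way is a classical device for ordinary $M$-estimators
(\citealp{Po85}; \citealp[proof of Theorem 5.23]{Va98}), and the idea of
expanding a partially optimized criterion without differentiating it comes from
the theory of profile likelihood \citep{MV00,AS14}. Our contribution is to put
the device in a deterministic form that can be nested, so that one lemma handles
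both players, consistency and rate included, and also identifies the Hessian
of $V$.

Section \ref{OP} contains this lemma. The central limit theorem is stated and
proved in Section \ref{SA}. For completeness, Section \ref{TR} recalls the few
lines that establish the uniform law of large numbers. Beyond calculus and
dominated convergence, we take for granted only the strong law of large numbers,
the central limit theorem for i.i.d.\ vectors, and Slutsky's lemma.

\section{Optimality properties}
\label{OP}
Nothing is random in this section. We denote by $\|\cdot\|$ the Euclidean norm
and by $K^\circ$ the interior of a set $K$. For $r_n\geq0$, the notation
$u_n={\rm o}(r_n)$ means that, for each $\varepsilon>0$, one has
$\|u_n\|\leq\varepsilon r_n$ for all large $n$.

\begin{lem}
\label{square}
Let $K\subset\mathbb R^k$ be compact, with $0\in K^\circ$, and let
$F_n:K\to\mathbb R$ be continuous functions converging uniformly to a function
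$F$ whose only minimizer is $0$. Let $M$ be a symmetric positive definite
matrix, $c_n\in\mathbb R$, $0\leq r_n\to0$, and $v_n={\rm O}(r_n)$. Assume that,
for every sequence $x_n\to0$ in $K$,
\begin{equation}
\label{quad}
F_n(x_n)=c_n+v_n^\top x_n+\tfrac12x_n^\top Mx_n+{\rm o}(\|x_n\|^2+r_n^2).
\end{equation}
Then, for any choice of minimizers $\hat x_n$ of $F_n$,
$$(i)\ \ \hat x_n=-M^{-1}v_n+{\rm o}(r_n),\qquad
(ii)\ \ \min_KF_n=c_n-\tfrac12v_n^\top M^{-1}v_n+{\rm o}(r_n^2).$$
\end{lem}

\begin{proof}
Since $F$ is continuous and $F(\hat x_n)\leq F(0)+2\sup_K|F_n-F|$, every cluster
point of $(\hat x_n)$ minimizes $F$. Hence $\hat x_n\to0$. Set
$$m_n=-M^{-1}v_n,\qquad h_n=\hat x_n-m_n,\qquad d_n=c_n-\tfrac12v_n^\top M^{-1}v_n.$$
The polynomial in (\ref{quad}) equals $d_n+\frac12(x_n-m_n)^\top M(x_n-m_n)$.
As $m_n={\rm O}(r_n)$, we have $m_n\in K$ for large $n$, and
$\|\hat x_n\|^2={\rm O}(\|h_n\|^2+r_n^2)$. Using (\ref{quad}) at $\hat x_n$ and
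at $m_n$, we get
\begin{equation}
\label{compare}
d_n+\tfrac12h_n^\top Mh_n+{\rm o}(\|h_n\|^2+r_n^2)=F_n(\hat x_n)\leq F_n(m_n)=d_n+{\rm o}(r_n^2).
\end{equation}
Because $M$ is positive definite, this yields
$\|h_n\|^2={\rm o}(\|h_n\|^2+r_n^2)$, that is, $h_n={\rm o}(r_n)$. This is
$(i)$, and the first equality in (\ref{compare}) then gives $(ii)$.
\end{proof}

We stress that $F_n$ does not have to be differentiable, nor to have a unique
minimizer. This is what will allow us to take $F_n=\hat V$.

\section{Statistical analysis}
\label{SA}
We begin with the hypotheses of \citet{BCST20}, under their original labels.
The symbols $\nabla$ and $H$ stand for the gradient and the Hessian, and an
index $1$ or $2$ restricts them to the variable $\theta$ or $\alpha$. All bounds
below are uniform in $x$, $z$, $\theta$, and $\alpha$.

\medskip\noindent{\bf Assumptions} $(H'_{\rm reg})$
\begin{itemize}
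\item[$(H'_D)$] The map $(x,\alpha)\mapsto D_\alpha(x)$ is $C^2$, has bounded
first and second derivatives, and takes its values in $[\kappa,1-\kappa]$ for
some $\kappa\in(0,1/2)$.
\item[$(H'_G)$] The maps $\theta\mapsto G_\theta(z)$ are $C^2$, and are bounded
together with their first and second derivatives.
\item[$(H'_p)$] The same holds for the maps $\theta\mapsto p_\theta(x)$.
\end{itemize}

\noindent{\bf Assumption} $(H_1)$ The function $V$ has a single minimizer
$\bar\theta$, the function $L(\bar\theta,\cdot)$ has a single maximizer
$\bar\alpha$, and $(\bar\theta,\bar\alpha)\in\Theta^\circ\times\Lambda^\circ$.

\medskip\noindent{\bf Assumptions} $(H_{\rm loc})$
\begin{itemize}
\item[$(H_U)$] For $\theta$ near $\bar\theta$, the function $L(\theta,\cdot)$
has a single maximizer.
\item[$(H_V)$] The function $V$ has an invertible Hessian $HV(\bar\theta)$ at
$\bar\theta$.
\item[$(H_H)$] The matrix $H_2L(\bar\theta,\bar\alpha)$ is nonsingular.
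\end{itemize}

By $(H'_D)$, $(H'_G)$, and the chain rule, $\ell_i$ is continuous on
$\Theta\times\Lambda$ and $C^2$ in the interior, and a deterministic constant
bounds $\ell_i$ and its first and second derivatives. By dominated convergence,
$L$ has the same regularity, with $\nabla L=\mathbb E\nabla\ell_1$ and
$HL=\mathbb EH\ell_1$. By compactness, $\hat L$ and $L$ are uniformly
continuous, so that $\hat V$ and $V$ are continuous. To pass from $L$ to
$\hat L$, we use the classical uniform law of large numbers
\citep[e.g.,][]{Je69}, whose proof is recalled in Section \ref{TR}.

\begin{lem}
\label{ulln}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ random continuous real functions on a compact
set $K\subset\mathbb R^k$, bounded by a deterministic constant. Then
$\sup_K|\frac1n\sum_{i=1}^nY_i-\mathbb EY_1|\to0$ almost surely.
\end{lem}

Finally, we split the Hessian of $L$ into blocks and name the Schur complement:
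$$HL(\bar\theta,\bar\alpha)=\begin{pmatrix}A&B\\B^\top&C\end{pmatrix},
\qquad S=A-BC^{-1}B^\top.$$
Thus $C=H_2L(\bar\theta,\bar\alpha)$, and $B$ is the $p\times q$ Jacobian matrix
of $\nabla_1L(\bar\theta,\cdot)$ at $\bar\alpha$.

\begin{theo}[{\citealp[Theorem 4.3]{BCST20}}]
\label{clt}
If $(H'_{\rm reg})$, $(H_1)$, and $(H_{\rm loc})$ hold, then
$\sqrt n(\hat\theta-\bar\theta)$ converges in distribution to a centered
Gaussian vector with covariance matrix
$$\mathbf V={\rm Var}\big[-HV(\bar\theta)^{-1}\nabla_1\ell_1(\bar\theta,\bar\alpha)
+HV(\bar\theta)^{-1}BC^{-1}\nabla_2\ell_1(\bar\theta,\bar\alpha)\big].$$
\end{theo}

\begin{proof}
Translate the parameters so that $(\bar\theta,\bar\alpha)=0$, and let
$W\subset\Theta^\circ\times\Lambda^\circ$ be a closed ball centered at $0$. By
Lemma \ref{ulln}, applied to $\ell_i$ and to its partial derivatives, almost
surely
\begin{equation}
\label{lln}
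\sup_{\Theta\times\Lambda}|\hat L-L|\to0,\qquad
\nabla\hat L(0)\to\nabla L(0),\qquad
\sup_W\|H\hat L-HL\|\to0.
\end{equation}
Until the concluding step, we fix an outcome for which (\ref{lln}) holds.

\medskip\noindent{\bf The discriminator.}
We treat the two cases $f_n=\hat L$ and $f_n=L$ together, and write
$a_n=\nabla_1f_n(0)$ and $b_n=\nabla_2f_n(0)$. Since $0$ is an interior
maximizer of $L(0,\cdot)$, we have $\nabla_2L(0)=0$, so that $b_n\to0$. For the
same reason $-C$ is positive semidefinite, hence positive definite by $(H_H)$.

Fix a sequence $\theta_n\to0$ in $\Theta$, and put $u_n=b_n+B^\top\theta_n$. By
(\ref{lln}) and the continuity of $HL$, we have $Hf_n(w_n)\to HL(0)$ whenever
$w_n\to0$. Taylor's formula therefore gives, for every sequence $\alpha_n\to0$,
$$f_n(\theta_n,\alpha_n)=\big[f_n(0)+a_n^\top\theta_n+\tfrac12\theta_n^\top A\theta_n\big]
+u_n^\top\alpha_n+\tfrac12\alpha_n^\top C\alpha_n
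+{\rm o}(\|\alpha_n\|^2+\|\theta_n\|^2).$$
Moreover, by (\ref{lln}) and the uniform continuity of $L$, the functions
$F_n=-f_n(\theta_n,\cdot)$ converge uniformly on $\Lambda$ to $-L(0,\cdot)$,
whose only minimizer is $0$. So Lemma \ref{square}$(ii)$ applies, with $M=-C$,
$v_n=-u_n$, and $r_n=\|\theta_n\|+\|b_n\|$. It shows that the maximum of
$f_n(\theta_n,\cdot)$ is the term in brackets minus
$\frac12u_n^\top C^{-1}u_n$, up to ${\rm o}(r_n^2)$. Expanding $u_n$, we obtain
\begin{equation}
\label{value}
\max_{\alpha\in\Lambda}f_n(\theta_n,\alpha)
=\gamma_n+(a_n-BC^{-1}b_n)^\top\theta_n+\tfrac12\theta_n^\top S\theta_n
+{\rm o}(\|\theta_n\|^2+\|b_n\|^2),
\end{equation}
where $\gamma_n=f_n(0)-\frac12b_n^\top C^{-1}b_n$ does not depend on the
sequence $(\theta_n)$.

\medskip\noindent{\bf The generator.}
Take first $f_n=L$. Then $b_n=0$, and since (\ref{value}) holds for every
sequence $\theta_n\to0$, it reads
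$$V(\theta)=V(0)+\nabla_1L(0)^\top\theta+\tfrac12\theta^\top S\theta+{\rm o}(\|\theta\|^2)
\quad\mbox{as }\theta\to0.$$
As $0$ is an interior minimizer of $V$, this forces $\nabla_1L(0)=0$ and $S$
positive semidefinite. By uniqueness of second-order expansions, $S=HV(0)$,
which is invertible by $(H_V)$. In summary, $\nabla L(0)=0$ and $S$ is positive
definite.

Take now $f_n=\hat L$. Then (\ref{value}) is hypothesis (\ref{quad}) for
$F_n=\hat V$, with
$$M=S,\qquad v_n=a_n-BC^{-1}b_n,\qquad r_n=\|\nabla\hat L(0)\|+n^{-1/2}\to0.$$
In addition, $\sup_\Theta|\hat V-V|\leq\sup_{\Theta\times\Lambda}|\hat L-L|\to0$,
and $0$ is the only minimizer of $V$. By Lemma \ref{square}$(i)$,
\begin{equation}
\label{linear}
\hat\theta=-S^{-1}\big(\nabla_1\hat L(0)-BC^{-1}\nabla_2\hat L(0)\big)+r_n\varepsilon_n,
\quad\mbox{where }\varepsilon_n\to0.
\end{equation}

\noindent{\bf Conclusion.}
We have shown that (\ref{linear}) holds almost surely. The vectors
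$\nabla\ell_i(0)$ are i.i.d.\ and bounded, with mean $\nabla L(0)=0$. Hence
$\sqrt n\,\nabla\hat L(0)$ converges in distribution to
$\mathscr N(0,{\rm Var}[\nabla\ell_1(0)])$. In particular, $\sqrt n\,r_n$ is
bounded in probability, and so $\sqrt n\,r_n\varepsilon_n\to0$ in probability.
Multiplying (\ref{linear}) by $\sqrt n$ and recalling that $S=HV(0)$, we get the
theorem from Slutsky's lemma.
\end{proof}

\begin{rem}
The proof uses neither $(H'_p)$, nor $(H_U)$, nor the finiteness of $\mu$.
Assumption $(H_V)$ serves only to make $S$ invertible. It may therefore be
replaced by the condition $\det S\neq0$, with $S$ in place of $HV(\bar\theta)$
in the expression of $\mathbf V$, and the statement then involves no derivative
of $V$ at all.
\end{rem}

\begin{rem}
The behavior of the discriminator comes with no further work. Keep the notation
of (\ref{linear}), and let $\hat\alpha$ be a measurable maximizer of
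$\hat L(\hat\theta,\cdot)$. Since $\hat\theta={\rm O}(r_n)$, we may take
$\theta_n=\hat\theta$ in the discriminator step, where Lemma \ref{square}$(i)$
gives $\hat\alpha=-C^{-1}(\nabla_2\hat L(0)+B^\top\hat\theta)+{\rm o}(r_n)$. As
$\det HL(0)=\det C\det S\neq0$, this identity and (\ref{linear}) combine into
$$\begin{pmatrix}\hat\theta\\ \hat\alpha\end{pmatrix}
=-HL(0)^{-1}\nabla\hat L(0)+{\rm o}(r_n)\quad\mbox{almost surely}.$$
Thus the pair $(\hat\theta,\hat\alpha)$ is strongly consistent and
asymptotically normal, with limiting covariance
$HL(0)^{-1}{\rm Var}[\nabla\ell_1(0)]HL(0)^{-1}$.
\end{rem}

\section{Technical results}
\label{TR}
\subsection*{Proof of Lemma \ref{ulln}}
Put $\Delta_n=|\frac1n\sum_{i=1}^nY_i-\mathbb EY_1|$. For $\delta>0$, let
$N_\delta\subset K$ be a finite $\delta$-net of $K$, and let
$$\omega_i(\delta)=\sup\big\{|Y_i(w)-Y_i(w')|:\ w,w'\in K,\ \|w-w'\|\leq\delta\big\}.$$
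Comparing each point of $K$ with a nearest point of the net, we have
$$\sup_K\Delta_n\leq\max_{N_\delta}\Delta_n
+\frac1n\sum_{i=1}^n\omega_i(\delta)+\mathbb E\omega_1(\delta).$$
By the strong law of large numbers, the right-hand side tends to
$2\mathbb E\omega_1(\delta)$ almost surely. Since $Y_1$ is uniformly continuous
and bounded, $\mathbb E\omega_1(\delta)\to0$ as $\delta\to0$, by dominated
convergence. It remains to take $\delta=1/j$ and let $j\to\infty$. \qed

\end{document}
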